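\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator*{\argmin}{argmin}

\title{Robust Sparse Linear Regression Beyond the Sub-Gaussian Rate\\
via Slope with a Learned Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $s$-sparse linear regression in dimension $p$ with sub-Gaussian design, noise of unknown law, and $n$ responses of which $o$ are replaced by an adversary. Existing guarantees describe the noise by its moments and never fall below the order $\sqrt{s\log(ep/s)/n}$. We construct a Slope-type estimator that learns a convex loss from its own residuals and is computed by a sequence of convex programs. It is tuning-free and needs no moment assumption. It attains the best known bound for every noise law of finite variance, and a polynomially smaller bound for many laws: under Pareto noise, for example, the error is of order $s\log(ep/s)/n+(o/n)\sqrt{\log(en/o)}$ when $p\ge n$. A second version, which is told either the number of outliers or the effective dimension, matches the minimax rate of each individual log-concave law, up to a factor $\sqrt{\log(en/o)}$ when outliers are present. We also prove that no estimator can do this without such an input.
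\end{abstract}

\tableofcontents

\section{Introduction}

A robust regression method has to cope with a few gross errors and with noise whose distribution is unknown. This paper shows that the shape of that distribution can be learned and exploited, even in high dimension and in the presence of gross errors. We observe
\begin{equation}\label{model}
y_i=X_i^T\beta^*+\sqrt n\,\theta_i^*+\xi_i,\qquad i=1,\dots,n.
\end{equation}
The vector $\beta^*\in\R^p$ has at most $s\ge1$ non-zero entries, the $X_i$ are centered sub-Gaussian vectors with unknown covariance $\Sigma$, and the $\xi_i$ are drawn from an unknown law $P$. The vector $\theta^*$ has at most $o$ non-zero entries. It is chosen by a possibly randomized adversary who knows all other quantities in the model. We write $\eps=o/n$.

Suppose that $P$ has variance $\sigma^2$, has a bounded standardized moment of known order $\tau\ge2$, and satisfies a small-ball condition. Minsker, Ndaoud and Wang \cite[Theorem 2.1]{MNW} proved that a robust square-root Slope estimator, tuned with $\tau$ and $\delta$, satisfies
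\begin{equation}\label{old}
\|\wh\beta-\beta^*\|_\Sigma^2\lesssim\sigma^2\left(\frac{s\log(ep/s)}{\kappa n}
+\eps^{2-2/\tau}\log\frac1\eps\Big(1+\Big(\frac{o}{\log(1/\delta)}\Big)^{2/\tau}\Big)+\frac{\log(1/\delta)}n\right)
\end{equation}
with probability $1-\delta$, where $\kappa$ is a restricted eigenvalue of $\Sigma$. Sasai and Fujisawa \cite{SF25} obtained the middle term $\eps^2\log(1/\eps)$ with another adaptive procedure. The first term cannot be improved when the noise is Gaussian. For other laws, including common heavy-tailed ones, we show that all three terms can be too large by a power. Our results are as follows.

\begin{enumerate}[(a)]
\item There is an estimator, which uses none of $s,o,\kappa,\delta$ or $P$, whose error is controlled by the concentration function of $P$, for every $P$. If the variance is finite, the bound implies
\begin{equation}\label{worst}
\|\wh\beta-\beta^*\|_\Sigma^2\lesssim\sigma^2\left(\frac{s\log(ep/s)}{\kappa n}+\eps^2\log\frac e\eps+\frac{\log(1/\delta)}n\right).
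\end{equation}

\item The same estimator is much more accurate when $P$ has a monotone density. For Pareto, half-Cauchy, exponential or uniform noise ($a=1$), and for Weibull or Gamma noise of shape $a\le1$,
\begin{equation}\label{fast}
\|\wh\beta-\beta^*\|_\Sigma^2\le C_P\left(\frac{s\log(ep/s)}{\kappa n}+\eps\sqrt{\log\frac e\eps}+\frac{\log(n/\delta)}n\right)^{2/a}.
\end{equation}
The dependence on $s$ is optimal even if $P$ is known, and the dependence on $\eps$ is optimal up to the logarithm.

\item Given either $o$ or the effective dimension, a second version attains a modulus that is defined for every $P$. For every log-concave $P$, it matches the minimax rate for known $P$ up to a factor $\sqrt{\log(e/\eps)}$, and up to an absolute constant if there are few outliers. The costs of sampling and of contamination turn out not to be additive.

\item The input in (c) is necessary. There is a log-concave law for which adapting to $s$ and $o$ simultaneously costs a power of $n$.
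\end{enumerate}

\subsection{Structure of the paper.}
Section \ref{sec:main} defines the estimators, states the upper and lower bounds, and outlines the argument. Section \ref{sec:disc} relates the results to earlier work. Appendix \ref{app:A} collects auxiliary lemmas, and Appendix \ref{app:B} proves the theorems.

\subsection{Notation.}
The letters $C$ and $c$ denote large and small positive absolute constants that may change between occurrences, and $\lesssim$, $\asymp$ hide such constants. We write $\wedge,\vee$ for minimum and maximum and set $\sup\emptyset=0$. The design matrix is $X$, the response vector is $Y$, and $O$ is the support of $\theta^*$. Put $\|u\|_\Sigma^2=u^T\Sigma u$ and
\[
\lambda_j=\sqrt{\frac{\log(ep/j)}n},\qquad
\|u\|_\lambda=\sum_{j=1}^p\lambda_j|u|_{(j)},\qquad
N(u)=\frac{\|Xu\|_2}{\sqrt n}+\|u\|_\lambda,
\]
where $|u|_{(1)}\ge\dots\ge|u|_{(p)}$ are the ordered absolute coordinates. Thus $\|\cdot\|_\lambda$ is the Slope norm \cite{Bogdan}. We write $P\phi=\int\phi\,dP$, and $P_n$ is the empirical law of $\xi_1,\dots,\xi_n$. For $\delta\in(0,1)$, let
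\[
\rho^2=\frac{s\log(ep/s)}{\kappa n}+\frac{\log(1/\delta)}n,\qquad
\bar\rho^2=\rho^2+\frac{\log n}n,\qquad
\bar\eps=\eps\sqrt{\log(e/\eps)},\qquad \nu=\bar\rho^2+\bar\eps,
\]
with $\bar\eps=0$ if $o=0$. When $p\ge n$, we have $\bar\rho\asymp\rho$.

\section{Main results.}\label{sec:main}

We keep the design conditions of \cite{MNW} and drop the moment and small-ball conditions on the noise.

\begin{assumption}\label{as1}
The $\xi_i$ are i.i.d.\ with an arbitrary law $P$ on $\R$ and are independent of $X$.
\end{assumption}

\begin{assumption}\label{as2}
The $X_i$ are i.i.d.\ and centered with covariance $\Sigma$, where $\Sigma_{jj}\le1$, and $\E e^{X_1^Tu}\le e^{\|u\|_\Sigma^2/2}$ for all $u$. For some $\kappa>0$, we have $\|u\|_\Sigma^2\ge\kappa\|u\|_2^2$ whenever $\|u\|_\lambda\le4(\sum_{j\le s}\lambda_j^2)^{1/2}\|u\|_2$.
\end{assumption}

A larger sub-Gaussian constant would only change the constants below. Since $\kappa\le1$, we have $\rho\ge n^{-1/2}$, and hence $\bar\rho^2\le2\rho$ when $\rho\le1$.

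The loss is selected from the following family. Let $K(x)=(1+e^{-x})^{-1}$ and $k=K'=K(1-K)$. For a scale $h>0$, let $\Psi_h$ be the set of \emph{scores} $\psi$, each paired with a loss $\ell_\psi$, of the form
\[
\psi(x)=\int K\Big(\pm\frac{x-a}h\Big)\pi(da),\qquad
\ell_\psi(x)=\pm\int_0^x\psi(y)\,dy.
\]
Here $\pi$ is a non-negative measure of mass at most one, and the same sign is used throughout. A score is monotone with values in $[0,1]$, and $\ell_\psi$ is convex with $\ell_\psi''=|\psi'|$. Scores need not be centered, because the design is. The density $k$ is even and log-concave, satisfies $e^{-|x|}/4\le k(x)\le e^{-|x|}\wedge\frac14$, and $\log K$, $\log k$ are $1$-Lipschitz. In particular,
\begin{equation}\label{sc}
\psi(x+z)\le e^{|z|/h}\psi(x),\qquad |\psi'(x+z)|\le e^{|z|/h}|\psi'(x)|.
\end{equation}
The curvature and the size of a score are
\[
D_h(\psi)=h\,P|\psi'|,\qquad V(\psi)=(P\psi^2)^{1/2}.
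\]

Fix a sufficiently large absolute constant $A$. Put $\beta_0=0$ and $h_t=2^{-t}A\|Y\|_\infty$ (if $Y=0$, output $0$). For $t=0,1,\dots$, perform the following steps with $h=h_t$.
\begin{enumerate}[1.]
\item Let $\wh P$ be the empirical law of the residuals $y_i-X_i^T\beta_t$. Define $\wh D,\wh V$ as $D_h,V$ with $\wh P$ in place of $P$. Let $\wh\Psi$ consist of the scores in $\Psi_h$ for which $\pi$ is supported on the points of $h\mathbb Z$ within distance $h\log n$ of a residual.
\item Select
\begin{equation}\label{rule}
\wh\psi\in\argmin\Big\{\wh V(\psi):\ \psi\in\wh\Psi,\ \ \wh D(\psi)\ge A^{-1}\max_{\wh\Psi}\wh D\Big\}.
\end{equation}
\item With $W=\wh V(\wh\psi)+\wh D(\wh\psi)^{1/2}$, set
\begin{equation}\label{step}
\beta_{t+1}\in\argmin_{\beta:\,N(\beta-\beta_t)\le h}\ \frac1n\sum_{i=1}^n\ell_{\wh\psi}(y_i-X_i^T\beta)+AW\|\beta\|_\lambda.
\end{equation}
\end{enumerate}
The estimator is $\wh\beta_{\rm free}=\lim_t\beta_t$. For each sign, \eqref{rule} is a convex quadratic program in $O(n\log n)$ variables, and \eqref{step} is convex as well. By construction $N(\wh\beta_{\rm free}-\beta_t)\le2h_t$, so the number of rounds is logarithmic in the desired precision. As in \cite{MNW}, ``tuning-free'' means that the procedure involves only an absolute constant.

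\subsection{Upper error bounds.}

Let $Q(h)=\sup_xP([x,x+h])$ be the concentration function of the noise, and let $q(t)=\sup\{h>0:Q(h)\le t\}$. Let $T(h)$ be the infimum of $P(H)$ over the closed half-lines $H$ that contain a closed interval of length $h$ and probability at least $Q(h)/2$. Then $Q(h)/2\le T(h)\le1$, and $T(h)$ is small when $P$ concentrates near an end of its support.

\begin{theorem}\label{thm:free}
Let Assumptions \ref{as1} and \ref{as2} hold, and let $\delta\in(0,1)$ be such that $\rho+\eps\le c$. With probability at least $1-\delta$,
\[
\|\wh\beta_{\rm free}-\beta^*\|_\Sigma\le C\sup\Big\{h>0:\ Q(h)\le C\Big(\min\big\{\rho,\ \bar\rho\sqrt{T(h)}\big\}+\bar\eps\Big)\Big\}.
\]
In particular, on this event,
\begin{enumerate}[(i)]
\item $\|\wh\beta_{\rm free}-\beta^*\|_\Sigma\le Cq\big(C(\rho+\bar\eps)\big)$ for every $P$;
\item $\|\wh\beta_{\rm free}-\beta^*\|_\Sigma\le Cq\big(C(\bar\rho^2+\bar\eps)\big)$ if $P$ has a density that is monotone on an interval and zero elsewhere.
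\end{enumerate}
\end{theorem}

If $P$ has variance $\sigma^2$, some interval of length $4\sigma$ has probability at least $3/4$. Splitting it into pieces of length $h$ shows that $q(t)\le11\sigma t$ for $t<3/4$. Thus (i) gives \eqref{worst}, and hence \eqref{old} for all $\tau$ and $\delta$ at once. For the laws listed in (b) we have $Q(h)\asymp h^a$ as $h\to0$, with constants depending on $P$, so (ii) gives \eqref{fast}. If $P$ has an atom of mass greater than $C(\rho+\bar\eps)$, the error is zero.

Rule \eqref{rule} gives priority to robustness. The best balance between robustness and efficiency is described by the modulus
\begin{equation}\label{modulus}
\omega(\alpha,\gamma)=\sup\big\{h>0:\ D_h(\psi)\le\alpha V(\psi)+\alpha^2+\gamma\ \text{ for all }\psi\in\Psi_h\big\},\qquad \alpha>0,\ \gamma\ge0.
\end{equation}
To attain it, fix a \emph{chain} $(\alpha_j,\gamma_j)_{j\le m}$ of pairs that are non-decreasing in both coordinates, and a sufficiently large absolute constant $B$. In Step 2, take the largest $j$ for which some $\psi\in\wh\Psi$ satisfies
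\begin{equation}\label{rule2}
\wh D(\psi)\ge B\big(\alpha_j\wh V(\psi)+\alpha_j^2+\gamma_j\big),
\end{equation}
and let $\wh\psi$ be such a score. For each $j$ and each sign this is a convex feasibility problem. If no $j$ qualifies, put $\beta_{t+1}=\beta_t$. Denote the limit by $\wh\beta_{\rm chain}$.

\begin{theorem}\label{thm:chain}
Under the conditions of Theorem \ref{thm:free}, with probability at least $1-\delta$,
\[
\|\wh\beta_{\rm chain}-\beta^*\|_\Sigma\le C\,\omega(C\alpha_j,C\gamma_j)
\quad\text{for every $j$ with }\alpha_j\ge\bar\rho\text{ and }\gamma_j\ge\bar\eps.
\]
\end{theorem}

If $o$ is known, take $\gamma_j=\bar\eps$ and let $\alpha_j$ run through a dyadic grid. If the effective dimension $n\bar\rho^2$ is known, take $\alpha_j=\bar\rho$ and let $\gamma_j$ run through $0$ and a dyadic grid. In both cases $O(\log n)$ pairs suffice, and the error is at most $C\omega(C\bar\rho,C\bar\eps)$.

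\subsection{Lower error bounds.}

In this section $X_i\sim\mathcal N(0,I_p)$ and $\rho_0^2=s\log(ep/s)/n$. Fix one law $P$. Let $\mathcal R_P$ be the supremum of all $b$ such that
\[
\inf_{\wh\beta}\ \sup\ \Pr\big(\|\wh\beta-\beta^*\|_2\ge b\big)\ge1/4.
\]
The inner supremum is over $s$-sparse $\beta^*$ and adversaries with budget $o$. The infimum is over all estimators, which may depend on $P$, $s$ and $o$.

\begin{theorem}\label{thm:lower}
Let $p\ge C$ and $s\le p/4$.
\begin{enumerate}[(i)]
\item If $P$ has a unimodal density and $\int_0^hQ(t)\,\frac{dt}t\le c(\rho_0^2+\eps)$, then $\mathcal R_P\ge h/3$.
\item If $P$ has a log-concave density and $\rho_0+\eps\le c$, then $\mathcal R_P\ge c\,\omega(\rho_0,\eps)$.
\end{enumerate}
\end{theorem}

For the laws in \eqref{fast}, part (i) gives $\mathcal R_P\ge c_P(\rho_0^2+\eps)^{1/a}$. For log-concave laws, Lemma \ref{lem:double} gives $\omega(\sqrt M\alpha,M\gamma)\lesssim M\omega(\alpha,\gamma)$ for $M\ge1$ and small arguments. So if $p\ge n$, $\delta=1/p$ and $\rho_0+\eps\le c$, either of the two chains above yields
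\[
\|\wh\beta_{\rm chain}-\beta^*\|_2\le
\begin{cases}
C\,\mathcal R_P&\text{if }\bar\eps\le\rho_0^2,\\
C\sqrt{\log(e/\eps)}\;\mathcal R_P&\text{otherwise},
\end{cases}
\]
with one absolute constant for all log-concave laws. The first case uses $\omega(\alpha,\alpha^2)\le\omega(2\alpha,0)$.

For the Gamma law of shape $3/2$, which is log-concave, Lemma \ref{lem:gamma} gives
\begin{equation}\label{gamma}
\omega(\alpha,\gamma)\asymp\alpha^{4/3}+\alpha^{2/3}\gamma^{1/3}+\gamma.
\end{equation}
When $\rho_0^2\ll\eps\ll\rho_0$, the mixed term dominates both the outlier-free rate $\rho_0^{4/3}$ and the infinite-sample error $\eps$. This interaction obstructs full adaptation.

\begin{theorem}\label{thm:adapt}
Let $P$ be the Gamma law of shape $3/2$, and let $n\ge C$ and $p=n^2$. Every estimator has error at least $cn^{-7/24}$, with probability at least $1/4$, in some instance of one of the following situations:
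\begin{enumerate}[(i)]
\item $\beta^*$ is $\lfloor\sqrt n\rfloor$-sparse and there are no outliers;
\item $\beta^*=0$ and there are at most $\lceil n^{5/8}\rceil$ outliers.
\end{enumerate}
\end{theorem}

By Theorem \ref{thm:chain} and \eqref{gamma}, an estimator that knows $o$ achieves $n^{-8/24}$ in (i) and $n^{-9/24}$ in (ii), up to logarithms. Adaptation is thus possible along every chain, but it can fail for two incomparable pairs.

\subsection{Main ideas of the proofs.}

The selected loss depends on the whole sample, outliers included, so our estimates must be uniform over scores. We condition on the noise and use two facts. First, the vector $(\psi(\xi_i))_i$ is monotone in a fixed ordering, and monotone vectors have small Gaussian width. Second, the curvature weights $|\psi'(\xi_i)|$ are mixtures of indicators of \emph{blocks}, that is, of sets $\{i:\xi_i\in J\}$ with $J$ an interval. There are at most $n^2$ non-empty blocks. Define the cone
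\[
\mathcal C=\{u\in\R^p:\ \|u\|_\lambda\le8\sqrt\nu\,\|u\|_\Sigma\}.
\]

\begin{theorem}\label{thm:design}
There is an absolute constant $\eta\in(0,1)$ such that, under the conditions of Theorem \ref{thm:free}, the following statements hold on an event $\mathcal E$ of probability at least $1-\delta$.
\begin{enumerate}[(a)]
\item $N(u)\ge\eta\|u\|_\Sigma$ for all $u$, and $N(u)\le\|u\|_\Sigma/\eta$ for $u\in\mathcal C$.
\item For all blocks $I$, all $u\in\mathcal C$ and all $t\ge1$,
\[
\#\{i\in I:|X_i^Tu|>t\|u\|_\Sigma/\eta\}\le e^{-3t}|I|+n\nu/t^2.
\]
\item For all blocks $I$ and all $u\in\mathcal C$,
\[
\sum_{i\in I}\big(|X_i^Tu|\wedge\|u\|_\Sigma\big)^2\ge(c|I|-Cn\nu)\|u\|_\Sigma^2.
\]
\item For all monotone $\psi:\R\to[0,1]$, all $W\ge\sqrt\nu$ with $P_n\psi^2\le W^2$, and all $u\in\R^p$,
\[
\Big|\frac1n\sum_{i=1}^n\psi(\xi_i+\sqrt n\theta_i^*)X_i^Tu\Big|
\le CW\|u\|_\lambda+C\big(\min\{\rho,\bar\rho W\}+\nu\big)\|u\|_\Sigma.
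\]
\item $P_n(J)\le2P(J)+C\nu$ and $P(J)\le2P_n(J)+C\nu$ for all intervals $J$.
\item $\|\beta^*\|_\Sigma\le2\|Y\|_\infty$.
\end{enumerate}
\end{theorem}

Call $\beta$ \emph{$h$-accurate} if $\beta-\beta^*\in\mathcal C$ and $\|\beta-\beta^*\|_\Sigma\le\eta h$. The residuals of such a vector determine $D_h$ and $V^2$ up to constant factors and an additive error of order $\nu$ (Lemma \ref{lem:transfer}). The fast rates are possible because this error involves $\bar\rho^2$ and not $\bar\rho$. A good score can therefore be recognized from the data, and it halves the scale.

\begin{theorem}\label{thm:step}
Let $A$, and then $B$, be sufficiently large absolute constants, and suppose that $\mathcal E$ occurs. If $\beta_t$ is $h_t$-accurate and the selected score satisfies
\begin{equation}\label{good}
\wh D(\wh\psi)\ge B\big(\min\{\rho,\ \bar\rho\,\wh V(\wh\psi)\}+\nu\big),
\end{equation}
then $\beta_{t+1}$ is $h_{t+1}$-accurate.
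\end{theorem}

Condition \eqref{good} may fail at some small scale, and the statistician does not know which. The constraint in \eqref{step} makes a stopping rule unnecessary, since all later steps together have length at most twice that scale.

\section{Discussion and comparison to existing results.}\label{sec:disc}

Dalalyan and Thompson \cite{DT} showed that the $\ell_1$-penalized Huber estimator is nearly minimax in model \eqref{model} with Gaussian data. Thompson \cite{Th} used sorted penalties to adapt to $s$, $o$ and $\delta$, and \cite{MNW} added adaptation to $\sigma$ and heavy-tailed noise. The contamination term $\eps\sqrt{\log(1/\eps)}$ appears in \cite{SF20}, with tuning that depends on $s$ and $o$.

The closest result is that of Sasai and Fujisawa \cite{SF25}. They alternate Slope-penalized Huber regression with estimation of the noise level, starting from an upper bound on that level, and obtain an error of order $\E|\xi_1|\,(\rho+\bar\eps)$ when the first two moments of the noise are comparable. Our worst-case bound \eqref{worst} has the same order, and our iteration over shrinking scales is related to theirs. The improvement comes from learning the shape and location of the loss as well as its scale, which leads to \eqref{fast} and \eqref{modulus}. Recent minimax results on contaminated regression treat Gaussian noise \cite{DGKPX} or classes of laws defined by moment and tail conditions \cite{LN}, so they do not capture these rates.

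The lower bound of order $\eps^{2-2/\tau}$ in \cite[Theorem 2.3]{MNW} does not conflict with \eqref{worst}. Its construction places the signal on a column of signs and skews each noise variable in the direction of the corresponding sign. Such noise is i.i.d.\ and independent of the design only if that column is constant. It is therefore a bound for an intercept, which in our setting is part of $P$ and is not estimated.

Adapting to the noise law is a classical goal \cite{Bickel}. Feng, Kao, Xu and Samworth \cite{FKXS} learn an asymptotically optimal convex loss from residuals in fixed dimension, and we borrow from them the idea of optimizing over monotone scores. Measuring information after smoothing at a given scale follows \cite{GLPV}. Inequality \eqref{sc} is Bach's self-concordance \cite{Bach}, and rule \eqref{rule2} is in the spirit of Lepski's method. Rates faster than $n^{-1/2}$ for irregular noise are well known in fixed dimension \cite{Smith}. Yi and Neykov \cite{YN} obtained finite-sample versions for uniform noise, including a Lasso variant, using a loss that a single outlier can ruin. Finite-sample adaptation to the noise law is studied for location in \cite{KXZ,CV} and for regression in \cite{CS}. We know of no earlier result that gives such rates for sparse regression with adversarial outliers. Our lower bounds use Huber's clipping of likelihood ratios \cite{Huber} and the second moment method of sparse detection \cite{ITV}.

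Two questions remain open. The upper bounds involve $\bar\eps$ and the lower bounds involve $\eps$; the same gap is present in \cite{SF20,SF25}. Also, we use only convex losses, and we claim no optimality for densities with a jump or a pole inside their support. As in \cite{MNW}, we have not made the absolute constants explicit.

\appendix
\section{Technical results.}\label{app:A}

The Gaussian width of a bounded set $\mathcal T$ is $w(\mathcal T)=\E\sup_{t\in\mathcal T}\langle g,t\rangle$, where $g$ is standard normal. We use Talagrand's comparison inequality \cite[Theorem 4.1]{LMPV}. It states that if $\|Z_t-Z_{t'}\|_{\psi_2}\le\|t-t'\|_2$ on $\mathcal T$, where $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm, then for $x\ge1$, with probability at least $1-e^{-x^2}$,
\begin{equation}\label{tal}
\sup_{t,t'\in\mathcal T}|Z_t-Z_{t'}|\le C\big(w(\mathcal T)+x\,\mathrm{diam}(\mathcal T)\big).
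\end{equation}
Part (i) of the next lemma is a form of Chevet's inequality, also used in \cite{DT,Th,MNW}.

\begin{lemma}\label{lem:proc}
Let Assumption \ref{as2} hold. Fix $x\ge1$, $b>0$, a set $I\subset\{1,\dots,n\}$, and a subset $\mathcal A$ of the unit ball of $\R^n$ containing $0$. Each of the following holds with probability at least $1-e^{-x^2}$.
\begin{enumerate}[(i)]
\item $|a^TXu|\le C\big(\sqrt n\|u\|_\lambda+(w(\mathcal A)+x)\|u\|_\Sigma\big)$ for all $a\in\mathcal A$ and $u\in\R^p$.
\item $\sum_{i\in I}(|X_i^Tu|\wedge1)^2\ge c|I|-C(nb^2+x^2)$ whenever $\|u\|_\Sigma=1$ and $\|u\|_\lambda\le b$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U_b=\{u:\|u\|_\Sigma\le1,\ \|u\|_\lambda\le b\}$. For $g\sim\mathcal N(0,\Sigma)$, put $G=p^{-1}\sum_je^{g_j^2/4}\ge1$. Then $\E G\le\sqrt2$ and $|g|_{(j)}^2\le4\log(pG/j)\le4Gn\lambda_j^2$. Hence $w(\Sigma^{1/2}U_b)\le3b\sqrt n$.

(i) Put $b'=(w(\mathcal A)+x)/\sqrt n$. On $\mathcal A\times U_{b'}$, the increments of $a^TXu$ have sub-Gaussian norm at most $C(\|a-a'\|_2+\|u-u'\|_\Sigma)$. By \eqref{tal}, $|a^TXu|\le Cb'\sqrt n$ on this set. The claim follows by homogeneity in $u$.

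(ii) The function $(|z|\wedge1)^2$ is $2$-Lipschitz, so the centered sum has increments of sub-Gaussian norm at most $C\sqrt{|I|}\,\|u-u'\|_\Sigma$. By \eqref{tal}, it is bounded on $U_b$ by $C\sqrt{|I|}(b\sqrt n+x)$. When $\|u\|_\Sigma=1$, the Paley--Zygmund inequality shows that the mean is at least $2c|I|$. The inequality between the arithmetic and geometric means finishes the proof.
\end{proof}

\begin{lemma}\label{lem:width}
Let $j\ge0$ be an integer with $4^j\le n$. The set of non-increasing vectors $a\in[0,1]^n$ with $\|a\|_2^2\le4^{-j}n$ has Gaussian width at most $C2^{-j}\sqrt{n(j+1)}$.
\end{lemma}

\begin{proof}
Let $m=\lceil4^{-j}n\rceil\le2\cdot4^{-j}n$. Split the indices into the groups $G_0=[1,m]$ and $G_l=(2^{l-1}m,2^lm]\cap[1,n]$ for $1\le l\le2j$, and discard empty groups. Let $\bar a_l$ be the largest entry of $a$ on $G_l$. By monotonicity, $\sum_l|G_l|\bar a_l^2\le m+2\|a\|_2^2\le3m$.

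Let $R_l$ be the largest absolute partial sum of $g$ within $G_l$. Doob's inequality gives $\E R_l^2\le4|G_l|$. By Abel summation and the Cauchy--Schwarz inequality,
\[
\langle g,a\rangle\le\sum_l\bar a_lR_l\le\Big(3m\sum_lR_l^2/|G_l|\Big)^{1/2}.
\]
The expectation of the right side is at most $\sqrt{12m(2j+1)}$.
\end{proof}

\begin{lemma}\label{lem:pen}
We have $\beta^*\in\mathcal C$, and $\|\beta^*+u\|_\lambda-\|\beta^*\|_\lambda\ge\frac12\|u\|_\lambda-3\rho\|u\|_\Sigma$ for all $u$.
\end{lemma}

\begin{proof}
Let $\Lambda^2=\sum_{j\le s}\lambda_j^2\le2s\log(ep/s)/n$. By \cite[Lemma A.1]{BLT}, the difference of norms is at least $\|u\|_\lambda-2\Lambda\|u\|_2$. This suffices if $\|u\|_\lambda>4\Lambda\|u\|_2$. Otherwise Assumption \ref{as2} gives $\Lambda\|u\|_2\le\sqrt2\rho\|u\|_\Sigma$, which suffices as well. Similarly, $\|\beta^*\|_\lambda\le\Lambda\|\beta^*\|_2\le\sqrt2\rho\|\beta^*\|_\Sigma$.
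\end{proof}

Call a scale $h$ \emph{$(\alpha,\gamma)$-hard} if it belongs to the set in \eqref{modulus}. When $P$ has a density $f$, write $k_h=h^{-1}k(\cdot/h)$ and $f_h=f*k_h$. Then $D_h(\psi)=h\int f_h\,d\pi$ and $f_h(x+z)\le e^{|z|/h}f_h(x)$.

\begin{lemma}\label{lem:lc}
Let $f$ be log-concave, let $\alpha+\gamma\le c$, and let $h$ be $(\alpha,\gamma)$-hard.
\begin{enumerate}[(i)]
\item $f\le14f_h$ and $h\|f\|_\infty\le28(\alpha+\gamma)$.
\item Put $t=\alpha^2/(\alpha^2+\gamma)$, $m(x)=(x^2/t)\wedge|x|$ and $\Delta_z=f(\cdot-z)/f_h-1$. Then for all $z$,
\[
\int m(\Delta_z)f_h\le Ce^{2|z|/h}(\alpha^2+\gamma).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Taking $\pi$ to be a point mass gives $h\|f_h\|_\infty\le2(\alpha+\gamma)$. Let $L(x)$ be the length of the interval $\{f\ge e^{-x}\|f\|_\infty\}$. This function is non-negative, non-decreasing and concave, so $L(x)\le(1\vee x)L(1)$. Therefore
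\[
1=\|f\|_\infty\int_0^\infty L(x)e^{-x}dx\le2\|f\|_\infty L(1).
\]
If $h>L(1)$, then $h\|f_h\|_\infty\ge k(1)L(1)\|f\|_\infty/e\ge k(1)/(2e)$, which is impossible for small $c$. Hence $h\le L(1)$, and every $x$ lies in an interval of length $h$ on which $f\ge f(x)/e$ almost everywhere. Thus $f_h(x)\ge k(1)f(x)/e\ge f(x)/14$, and both claims follow.

(ii) Write the distributional derivative of $f$ as $\mu_+-\mu_-$, where $\mu_\pm$ are non-negative measures of mass $\|f\|_\infty$. Put $g_\pm=h(\mu_\pm*k_h)/f_h$.

We first check that $g_+$ is non-increasing. Apart from a possible atom at the left end of the support, $\mu_+$ has the non-increasing density $(f'/f)_+$ with respect to $P$. After normalization, $k_h(x-y)\mu_+(dy)$ is therefore stochastically smaller than $k_h(x-y)P(dy)$. For $x'>x$, the function $y\mapsto k_h(x'-y)/k_h(x-y)$ is non-decreasing because $k$ is log-concave. Comparing its means under these two laws gives $g_+(x')\le g_+(x)$. By symmetry, $g_-$ is non-decreasing.

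Let $g=1\wedge(g_+/t)$, and define
\[
J=\int gg_+f_h=\int m(g_+)f_h<\infty,\qquad v^2=\int g^2f_h\le1\wedge(J/t).
\]
The function $\psi=g*k_h-g(+\infty)$ belongs to $\Psi_h$, and $V(\psi)\le v$ by Jensen's inequality. Integration by parts gives $D_h(\psi)=J-\int gg_-f_h$. Since $g$ and $g_-$ are monotone in opposite directions,
\[
\int gg_-f_h\le\int gf_h\int g_-f_h\le v\,h\|f\|_\infty\le28(\alpha v+\gamma).
\]
As $h$ is hard, it follows that $J\le29(\alpha v+\alpha^2+\gamma)$. Moreover, $\alpha v\le\sqrt{J(\alpha^2+\gamma)}$. Hence $J\le C(\alpha^2+\gamma)$. The same bound holds for $\int m(g_-)f_h$.

Finally, for almost every $x$,
\[
f(x-z)-f_h(x)=\int\Big(\one\{x-y\ge z\}-K\Big(\frac{x-y}h\Big)\Big)(\mu_+-\mu_-)(dy).
\]
The integrand is at most $e^{(|z|-|x-y|)/h}\le4e^{|z|/h}hk_h(x-y)$ in absolute value. Thus $|\Delta_z|\le8e^{|z|/h}(g_+\vee g_-)$. The claim follows because $m(Mx)\le M^2m(x)$ for $M\ge1$.
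\end{proof}

\begin{lemma}\label{lem:double}
If $f$ is log-concave, $M\ge1$ and $\sqrt M\alpha+M\gamma\le c$, then $\omega(\sqrt M\alpha,M\gamma)\le504M\,\omega(\alpha,\gamma)$.
\end{lemma}

\begin{proof}
Let $h$ be $(\sqrt M\alpha,M\gamma)$-hard and let $b=h/(504M)$. We show that $b$ is $(\alpha,\gamma)$-hard. If it is not, some $\psi_b\in\Psi_b$ has $D_b:=D_b(\psi_b)>\alpha V(\psi_b)+\alpha^2+\gamma$. Let $\psi_h\in\Psi_h$ have the same sign and the same $\pi$, and put $D_h=D_h(\psi_h)$.

By Lemma \ref{lem:lc}(i), $f_b\le14f_h*k_b\le56f_h$, so $D_h\ge9MD_b$. Also $K(x/h)\le K(x/b)$ for $x\ge0$, and $K(x/h)\le2k(x/h)$ for $x<0$. Hence $\psi_h\le\psi_b+2h|\psi_h'|$. Since $h|\psi_h'|\le1/4$, this gives $V(\psi_h)\le V(\psi_b)+\sqrt{D_h}$. Therefore
\[
\sqrt M\alpha V(\psi_h)+M\alpha^2+M\gamma\le MD_b+\sqrt{MD_bD_h}<D_h,
\]
which contradicts the choice of $h$.
\end{proof}

\begin{lemma}\label{lem:gamma}
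If $f(x)=2\sqrt{x/\pi}\,e^{-x}\one\{x>0\}$ and $\alpha+\gamma\le c$, then \eqref{gamma} holds.
\end{lemma}

\begin{proof}
For $0<x_0\le1$, direct integration gives
\begin{equation}\label{gfacts}
P([0,x_0])\le x_0^{3/2},\qquad \int_0^{x_0}|f'|\le C\sqrt{x_0},\qquad \int_{x_0}^\infty\frac{(f')^2}f\le\frac C{\sqrt{x_0}}.
\end{equation}
Put $\mu=\alpha^2+\gamma$, $x_0=1\wedge(\mu/\alpha)^{4/3}$ and $h_*=\mu/\sqrt{x_0}$. Then $h_*$ has the order of the right side of \eqref{gamma}.

Let $h=ch_*$ and $\psi\in\Psi_h$, so that $D_h(\psi)=h|\int\psi f'|$. If $x_0=1$, this is at most $Ch\le\mu$. Otherwise, by \eqref{gfacts}, it is at most $Ch(\sqrt{x_0}+x_0^{-1/4}V(\psi))\le\mu+\alpha V(\psi)$. Thus $h$ is hard.

Now let $h\ge Ch_*$ and $\psi(x)=K((x_0-x)/h)$. Then
\[
D:=D_h(\psi)\ge k(1)P([x_0,x_0+h])\ge c\min\{h\sqrt{x_0},1\}\ge9\mu.
\]
Since $\psi^2\le h|\psi'|$ on $[x_0,\infty)$, we have $V(\psi)^2\le x_0^{3/2}+D$. Hence $\alpha V(\psi)+\mu\le2\mu+\sqrt{\mu D}<D$, and $h$ is not hard.
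\end{proof}

\section{Proofs of the main results.}\label{app:B}

\subsection{Proof of Theorem \ref{thm:lower}.}

Let $f$ be the density of $P$ and let $Z\sim\mathcal N(0,h^2)$. We claim that $\mathcal R_P\ge h/3$ whenever there are densities $\wt f_z$, $z\in\R$, and a density $r$ such that
\begin{equation}\label{fano}
\E\,\mathrm{TV}\big(\wt f_Z,f(\cdot-Z)\big)\le\eps/4,\qquad \E\,\mathrm{KL}(\wt f_Z\,\|\,r)\le c\rho_0^2.
\end{equation}
By \cite[Lemma 4.10]{Massart}, there is a set $\mathcal V$ of $s$-sparse unit vectors with pairwise distances at least $1/\sqrt2$ and $\log|\mathcal V|\ge\frac s5\log(p/s)$. Take $\beta^*=hv$ with $v$ uniform on $\mathcal V$. Independently for each $i$, couple the clean response maximally with a variable $\wt y_i$ of conditional density $\wt f_{X_i^T\beta^*}$.

The mutual information between $v$ and $(X_i,\wt y_i)_{i\le n}$ is at most $cn\rho_0^2$. By Fano's inequality, any estimator applied to these data has error at least $h/3$ with probability at least $1/2$. The adversary substitutes the $\wt y_i$ if this takes at most $o$ changes, and otherwise does nothing. By Markov's inequality, the second case has probability at most $1/4$. This proves the claim.

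\emph{Part (i).} The level sets $I_l=\{f>l\}$ are nested intervals, and $f$ is the mixture of the uniform laws on $I_l$ with weights $|I_l|\,dl$. Moreover, $Q(t)=\int(|I_l|\wedge t)\,dl$. In particular $Q$ is concave, so $Q(h)\le\bar Q:=\int_0^hQ(t)\,dt/t$.

If $\eps\ge\rho_0^2$, take $\wt f_z=r=f$. Then $\mathrm{TV}(f,f(\cdot-z))\le Q(|z|)\le(1+|z|/h)\bar Q$, and \eqref{fano} holds.

If $\eps<\rho_0^2$, take $\wt f_z=f(\cdot-z)$. For an interval $I$ of length $L$, let $r_I(x)=e^{-\mathrm{dist}(x,I)/h}/(L+2h)$. Then
\[
\E\,\mathrm{KL}\big(\mathrm{Unif}(I+Z)\,\|\,r_I\big)
\le\log\Big(1+\frac{2h}L\Big)+\E\Big[\frac{|Z|}h\Big(1\wedge\frac{|Z|}L\Big)\Big]
\le3\int_0^h\Big(1\wedge\frac tL\Big)\frac{dt}t.
\]
Let $r=\int r_{I_l}|I_l|\,dl$. Joint convexity of the divergence gives $\E\,\mathrm{KL}(\wt f_Z\|r)\le3\bar Q$, and \eqref{fano} holds again.

\emph{Part (ii).} Let $\alpha=c_1\rho_0$ and $\gamma=c_1^2\eps$ for a small absolute constant $c_1$, and let $h$ be $(\alpha,\gamma)$-hard. Take $r=f_h$. We use the notation of Lemma \ref{lem:lc} and bound $\mathrm{KL}$ by the $\chi^2$-divergence.

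If $\gamma\le\alpha^2$, take $\wt f_z=f(\cdot-z)$. Lemma \ref{lem:lc}(i) gives $|\Delta_z|\le14e^{|z|/h}$, so $\Delta_z^2\le14e^{|z|/h}m(\Delta_z)$. By Lemma \ref{lem:lc}(ii), $\E\,\chi^2(\wt f_Z\|r)\le C\alpha^2$.

If $\gamma>\alpha^2$, then $t<1/2$. Let $\bar\Delta_z$ be $\Delta_z$ clipped to $[-t,t]$, and define the density
\[
\wt f_z=f_h\Big(1+\bar\Delta_z-\int\bar\Delta_zf_h\Big).
\]
We have $\bar\Delta_z^2\le t\,m(\Delta_z)$, $|\Delta_z-\bar\Delta_z|\le m(\Delta_z)$ and $\int\Delta_zf_h=0$. Hence
\[
\E\,\chi^2(\wt f_Z\|r)\le Ct(\alpha^2+\gamma)=C\alpha^2,\qquad
\E\,\mathrm{TV}\big(\wt f_Z,f(\cdot-Z)\big)\le C\gamma.
\]
In both cases \eqref{fano} holds for small $c_1$. Thus $\mathcal R_P\ge\omega(c_1\rho_0,c_1^2\eps)/3$, and Lemma \ref{lem:double} with $M=c_1^{-2}$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:adapt}.}

Put $s=\lfloor\sqrt n\rfloor$, $o=\lceil n^{5/8}\rceil$, $x_0=n^{-1/6}$ and $b=c_1n^{-7/24}$, with $c_1$ small. Let $\varphi(x)=-f'(x)/f(x)=1-1/(2x)$, which satisfies $P\varphi=0$. Let $\phi$ be the function $\varphi\one_{(x_0,\infty)}$ minus its $P$-mean. By \eqref{gfacts},
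\[
\|\phi\|_\infty\le C/x_0,\qquad P\phi^2\le C/\sqrt{x_0},\qquad P|\phi-\varphi|\le C\sqrt{x_0}.
\]
Let $\zeta(z)$ be $z$ clipped at $\pm1/\|\phi\|_\infty$, and define the density $\wt f_z=(1+\zeta(z)\phi)f$.

For $t>0$ we have $\|f'(\cdot-t)-f'\|_1\le2\int_0^{2t}|f'|+t\int_t^\infty|f''|\le C\sqrt t$. Integrating in $t$ gives $\|f(\cdot-z)-(1+z\varphi)f\|_1\le C|z|^{3/2}$. If $Z\sim\mathcal N(0,b^2)$, then $\E|Z-\zeta(Z)|\le1/n$ for large $n$, since $b/x_0\le n^{-1/8}$. Consequently,
\begin{equation}\label{tvg}
\E\|\wt f_Z-f(\cdot-Z)\|_1\le C\big(b^{3/2}+b\sqrt{x_0}+1/n\big)\le\frac o{4n}.
\end{equation}

Let $v=\one_S/\sqrt s$, where $S$ is a uniformly random set of $s$ coordinates. Let $Y^1$ be the clean response vector for $\beta^*=bv$, and let $Y^0$ be the clean response vector for $\beta^*=0$. Given $(X,v)$, let $\wt Y$ have independent entries with densities $\wt f_{bX_i^Tv}$. Denote by $L_v$ the likelihood ratio of $(X,\wt Y)$ given $v$ with respect to $(X,Y^0)$.

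Since $\zeta$ is odd and $|\zeta(z)|\le|z|$, its Hermite expansion gives $\E\,\zeta(bX_1^Tv)\zeta(bX_1^Tv')\le b^2\langle v,v'\rangle$. Also $nb^2P\phi^2\le Cc_1^2\sqrt n\le s$. Hence
\[
\E_0L_vL_{v'}\le\big(1+b^2\langle v,v'\rangle P\phi^2\big)^n\le e^{|S\cap S'|}.
\]
For independent $S,S'$ we have $\E e^{|S\cap S'|}\le(1+(e-1)s/p)^s\to1$. The total variation distance between $(X,\wt Y)$ and $(X,Y^0)$ therefore tends to zero.

Together with \eqref{tvg} and Markov's inequality, this yields a coupling with a common design in which $Y^0$ and $Y^1$ differ in at most $o$ entries with probability at least $1/2$. In situation (ii), the adversary draws $Y^1$ from its conditional law given $(X,Y^0)$ and substitutes it when the budget allows. The estimator then sees the same data in both situations with probability at least $1/2$. On that event its output is at distance at least $b/2$ from $0$ or from $bv$. One of the two error probabilities is thus at least $1/4$. \qed

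\subsection{Proof of Theorem \ref{thm:design}.}

Except in part (e), we condition on the noise, which fixes the blocks. Put $x^2=Cn\nu$ with $C$ large. Since $n\nu\ge\log(en/\delta)$, we can apply Lemma \ref{lem:proc} with this $x$ to $n^3+n^2+1$ different sets, with total failure probability at most $\delta/4$.

\emph{Part (b).} For every block $I$ and every $1\le m\le|I|$, apply Lemma \ref{lem:proc}(i) to the $m$-sparse vectors of the unit ball supported in $I$. This set has width at most $C\sqrt{m\log(e|I|/m)}$. For all $I'\subset I$ with $|I'|=m$ and all $u$, we obtain
\begin{equation}\label{sub}
\sum_{i\in I'}(X_i^Tu)^2\le Cn\|u\|_\lambda^2+C\big(m\log(e|I|/m)+n\nu\big)\|u\|_\Sigma^2.
\end{equation}
Let $u\in\mathcal C$ and suppose that the set counted in (b) has $m\ge1$ elements. For small $\eta$, \eqref{sub} gives $9t^2m\le m\log(e|I|/m)+n\nu$. Thus either $m\le n\nu/t^2$ or $m\le e^{1-8t^2}|I|\le e^{-3t}|I|$.

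\emph{Part (c).} Apply Lemma \ref{lem:proc}(ii) to each block with $b=8\sqrt\nu$, and rescale $u$.

\emph{Part (a).} The upper bound follows from \eqref{sub} with $m=n$. For the lower bound, apply Lemma \ref{lem:proc}(ii) to all indices with a small absolute constant $b$. It gives $\|Xu\|_2^2\ge cn\|u\|_\Sigma^2$ when $\|u\|_\lambda\le b\|u\|_\Sigma$. For all other $u$, we have $N(u)\ge b\|u\|_\Sigma$.

\emph{Part (d).} Since $\eps\le\bar\eps\le\nu$, the Cauchy--Schwarz inequality and \eqref{sub} with $m=o$ and $I=\{1,\dots,n\}$ give
\[
\frac1n\sum_{i\in O}|X_i^Tu|\le C\big(\sqrt\nu\|u\|_\lambda+\nu\|u\|_\Sigma\big).
\]
It therefore suffices to treat $\theta^*=0$. Order the indices by increasing or by decreasing $\xi_i$. For both orderings and every $j$ with $4^j\le n$, apply Lemma \ref{lem:proc}(i) to the set of Lemma \ref{lem:width} multiplied by $2^j/\sqrt n$, this time with $x^2=Cn\rho^2+j$. The failure probabilities sum to at most $\delta/4$. For every monotone $\psi$ with values in $[0,1]$ and $P_n\psi^2\le4^{-j}$, we obtain
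\[
\Big|\frac1n\sum_i\psi(\xi_i)X_i^Tu\Big|\le C2^{-j}\Big(\|u\|_\lambda+\big(\rho+\sqrt{j/n}\big)\|u\|_\Sigma\Big).
\]
Given $W\ge\sqrt\nu\ge n^{-1/2}$, choose the largest $j$ with $2^{-j}\ge W\wedge1$. Then $4^j\le n$ and $2^{-j}\le2W$. The quantity $2^{-j}(\rho+\sqrt{j/n})$ is at most $2\rho$. It is also at most $4\bar\rho W$, because $j\le\log n$. This proves (d).

\emph{Part (e).} The relative Vapnik--Chervonenkis inequalities \cite[Theorem 5.1]{BBL}, applied to intervals, state that with probability at least $1-\delta/4$, for all $J$,
\[
|P_n(J)-P(J)|\le C\sqrt{\big(P_n(J)\vee P(J)\big)\log(en/\delta)/n}.
\]
This implies (e).

\emph{Part (f).} Given $\xi_i$, the variable $\xi_i+X_i^T\beta^*$ has second moment $\xi_i^2+\|\beta^*\|_\Sigma^2$, and its fourth moment is at most $C$ times the square of this. By the Paley--Zygmund inequality, its absolute value is at least $\|\beta^*\|_\Sigma/2$ with probability bounded below by an absolute constant. Since $\rho+\eps$ is small, this happens for more than $o$ indices with probability at least $1-e^{-cn}\ge1-\delta/4$. One of these responses is uncorrupted. \qed

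\subsection{Proof of Theorem \ref{thm:step}.}

We first compare the residuals with the noise. The constants in the next lemma do not depend on $A$ or $B$.

\begin{lemma}\label{lem:transfer}
Suppose that $\mathcal E$ occurs and that $\beta_t$ is $h$-accurate, where $h=h_t$. Let $\psi\in\Psi_h$. The three values of $D_h(\psi)+\nu$ computed under $P$, $P_n$ and $\wh P$ are within an absolute constant factor of each other, and so are the three values of $V(\psi)^2+\nu$. Moreover, there is $\wt\psi\in\wh\Psi$ with
\begin{equation}\label{disc}
\wh D(\wt\psi)\ge cD_h(\psi)-C\nu,\qquad \wh V(\wt\psi)\le C\big(V(\psi)+\sqrt\nu\big).
\end{equation}
\end{lemma}

\begin{proof}
Put $z_i=X_i^T(\beta^*-\beta_t)$. Let $\phi:\R\to[0,1]$ be a function whose level sets $\{\phi>l\}$ are intervals. Integrating parts (e) and (b) of Theorem \ref{thm:design} over $l$ gives $P\phi+\nu\asymp P_n\phi+\nu$ and
\begin{equation}\label{layer}
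\frac1n\sum_i\phi(\xi_i)\one\{|z_i|>jh\}\le e^{-3j}P_n\phi+\nu/j^2,\qquad j=1,2,\dots
\end{equation}
Suppose also that $\phi(x+z)\le e^{2|z|/h}\phi(x)$ for all $x,z$. Then
\[
e^{-2}\phi(\xi_i)\one\{|z_i|\le h\}\le\phi(\xi_i+z_i)
\le e^2\phi(\xi_i)+\sum_{j\ge1}\big(1\wedge e^{2j+2}\phi(\xi_i)\big)\one\{|z_i|>jh\}.
\]
Average over $i$, and apply \eqref{layer} to $\phi$ on the left and to $1\wedge e^{2j+2}\phi$ on the right. The series $\sum_je^{2-j}$ and $\sum_jj^{-2}$ converge, and the outliers change the average by at most $\eps\le\nu$. Hence $\wh P\phi+\nu\asymp P_n\phi+\nu$.

By \eqref{sc}, this applies to $\phi=\psi^2$. It also applies to $\phi=k((\cdot-a)/h)$, and integration against $\pi(da)$ gives the comparison for $D_h$.

To construct $\wt\psi$, move the mass of $\pi$ to the nearest points of $h\mathbb Z$. This changes $\psi$ and $|\psi'|$ by at most a factor $e$. Then delete the atoms farther than $h\log n$ from all residuals. This does not increase $\wh V$, and it decreases $\wh D$ by at most $1/n\le\nu$. Now \eqref{disc} follows from the comparisons just proved.
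\end{proof}

We turn to the theorem. Write $h=h_t$, $\psi=\wh\psi$, $\wh D=\wh D(\psi)$, and $R=\min\{\rho,\bar\rho W\}+\nu$. By \eqref{good}, we have $\wh D\ge B\nu$, so $\sqrt\nu\le W\le3/2$. Since $\rho\le\bar\rho\le\sqrt\nu$, it follows that
\begin{equation}\label{R}
\rho W\le2R,\qquad R\le2\sqrt\nu\,W,\qquad R\le\frac{\wh D}B+\bar\rho\sqrt{\wh D}\le\frac{2\wh D}{\sqrt B}.
\end{equation}
Let $\mathcal L(\beta)=n^{-1}\sum_i\ell_\psi(y_i-X_i^T\beta)$, and define
\[
\mathcal B(u)=\mathcal L(\beta^*+u)-\mathcal L(\beta^*)-\langle\nabla\mathcal L(\beta^*),u\rangle\ge0.
\]
Lemma \ref{lem:transfer} gives $P_n\psi^2\le CW^2$. By Theorem \ref{thm:design}(d), there is a constant $C_1$, independent of $A$ and $B$, such that
\[
|\langle\nabla\mathcal L(\beta^*),u\rangle|\le C_1\big(W\|u\|_\lambda+R\|u\|_\Sigma\big)\qquad\text{for all }u.
\]
By Theorem \ref{thm:design}(a), $\beta^*$ is feasible in \eqref{step}. Let $u$ lie on the segment from $0$ to $\beta_{t+1}-\beta^*$. By convexity, the objective at $\beta^*+u$ is at most its value at $\beta^*$. If $A\ge10C_1$, Lemma \ref{lem:pen} therefore gives
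\begin{equation}\label{basic}
\mathcal B(u)+0.4AW\|u\|_\lambda\le A(3\rho W+0.1R)\|u\|_\Sigma.
\end{equation}
By \eqref{R}, the right side is at most $3.2AW\sqrt\nu\|u\|_\Sigma$. Hence $u\in\mathcal C$. It also follows from \eqref{R} and \eqref{basic} that
\begin{equation}\label{up}
\mathcal B(u)\le7AR\|u\|_\Sigma\le14AB^{-1/2}\wh D\,\|u\|_\Sigma.
\end{equation}

Suppose that $\|\beta_{t+1}-\beta^*\|_\Sigma>r:=\eta h/2$, and choose $u$ on the segment with $\|u\|_\Sigma=r$. Every observation contributes a non-negative term to $n\mathcal B(u)$. For $i\notin O$, Taylor's formula and \eqref{sc} show that this term is at least $|\psi'(\xi_i)|(|X_i^Tu|\wedge r)^2/(2e)$. Since $h|\psi'|\le1$,
\[
2eh\,\mathcal B(u)\ge\int\frac1n\sum_{i=1}^nk\Big(\frac{\xi_i-a}h\Big)\big(|X_i^Tu|\wedge r\big)^2\,\pi(da)-\eps r^2.
\]
Integrate Theorem \ref{thm:design}(c) over the level sets of $k((\cdot-a)/h)$, and then use Lemma \ref{lem:transfer}. For large $B$, this yields
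\[
h\,\mathcal B(u)\ge r^2\big(c\,hP_n|\psi'|-C\nu\big)\ge r^2\big(c'\wh D-C'\nu\big)\ge c'r^2\wh D/2.
\]
Comparison with \eqref{up} gives $c'\eta/4\le14AB^{-1/2}$, which is false when $B$ is large. Hence $\beta_{t+1}$ is $(h/2)$-accurate. \qed

\subsection{Proof of Theorems \ref{thm:free} and \ref{thm:chain}.}

We work on $\mathcal E$. If $Y=0$, Theorem \ref{thm:design}(f) shows that the error is zero. Otherwise, for $A\ge2/\eta$, that statement and Lemma \ref{lem:pen} show that $\beta_0$ is $h_0$-accurate.

Suppose that $h^*\in[0,\infty)$ has the following property: condition \eqref{good} holds whenever $h_t>h^*$ and $\beta_t$ is $h_t$-accurate. If $h^*=0$, Theorem \ref{thm:step} shows that all iterates are accurate, and the limit has error zero. If $h^*>0$, let $t$ be the first index with $h_t\le h^*$. Then $\beta_t$ is $h_t$-accurate, and the limit $\wh\beta$ satisfies $N(\wh\beta-\beta_t)\le2h_t$. By Theorem \ref{thm:design}(a), in both cases
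\[
\|\wh\beta-\beta^*\|_\Sigma\le(\eta+2/\eta)h^*.
\]
It remains to verify the property for the two selection rules. Below, $C_*$ is a constant chosen after $A$ and $B$.

\emph{Theorem \ref{thm:free}.} Let $h^*$ be the supremum in the theorem, with inner constant $C_*$. Let $h=h_t>h^*$, and abbreviate $Q=Q(h)$ and $T=T(h)$. Then
\begin{equation}\label{Qbig}
Q>C_*\big(\min\{\rho,\bar\rho\sqrt T\}+\bar\eps\big).
\end{equation}
Since $T\ge Q/2$ and $\bar\rho^2\le2\rho$, this implies $Q\ge C_*\bar\rho^2/2$, and hence $\nu\le3Q/C_*$. Every score in $\Psi_h$ satisfies $D_h(\psi)\le2Q\sum_{j\ge0}e^{-j}\le4Q$. By Lemma \ref{lem:transfer}, $\max_{\wh\Psi}\wh D\le CQ$.

Choose a half-line $H$ with $P(H)\le2T$ that contains an interval of length $h$ and probability at least $Q/2$. Let $a$ be the midpoint of that interval. Let $\psi(x)=K(\pm(x-a)/h)$, with the sign for which $\psi\le1/2$ outside $H$. Outside $H$ we then have $\psi^2\le h|\psi'|$. Therefore
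\[
D_h(\psi)\ge k(1/2)Q/2,\qquad V(\psi)^2\le2T+4Q\le10T.
\]
By \eqref{disc}, some $\wt\psi\in\wh\Psi$ has $\wh D(\wt\psi)\ge cQ$ and $\wh V(\wt\psi)\le C\sqrt T$. These constants do not depend on $A$, so $\wt\psi$ is feasible in \eqref{rule} when $A$ is large. The selected score thus satisfies
\[
\wh D(\wh\psi)\ge cQ/A,\qquad \wh V(\wh\psi)\le C\sqrt T.
\]
For large $C_*$, condition \eqref{good} now follows from \eqref{Qbig} and $\nu\le3Q/C_*$. This proves the general bound, and (i) is immediate.

Under the hypothesis of (ii), the most probable interval of length $h$ lies at an end of the support, so $T(h)\le Q(h)$. The inequality $Q\le C_*(\bar\rho\sqrt Q+\bar\eps)$ implies $Q\le C(\bar\rho^2+\bar\eps)$, which gives (ii).

\emph{Theorem \ref{thm:chain}.} Fix $j$ with $\alpha_j\ge\bar\rho$ and $\gamma_j\ge\bar\eps$. Put $\nu_j=\alpha_j^2+\gamma_j\ge\nu$ and $h^*=\omega(C_*\alpha_j,C_*\gamma_j)$, which we may assume to be finite. If $h=h_t>h^*$, some $\psi\in\Psi_h$ has $D_h(\psi)>C_*(\alpha_jV(\psi)+\nu_j)$. The score $\wt\psi$ from \eqref{disc} then satisfies
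\[
\wh D(\wt\psi)\ge(cC_*-C)\big(\alpha_jV(\psi)+\nu_j\big),\qquad
\alpha_j\wh V(\wt\psi)+\nu_j\le C\big(\alpha_jV(\psi)+\nu_j\big).
\]
For large $C_*$, the index $j$ qualifies in \eqref{rule2}, so the selected index is at least $j$. Because the chain is non-decreasing,
\[
\wh D(\wh\psi)\ge B\big(\alpha_j\wh V(\wh\psi)+\nu_j\big)\ge B\big(\bar\rho\,\wh V(\wh\psi)+\nu\big),
\]
and \eqref{good} holds. \qed

\end{document}
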